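# Conditions for Exact Relaxation of Optimal Power Flow in Direct Current Networks With Coupled Injections and Line Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gan and Low proved that the second-order cone programming (SOCP) relaxation of optimal power flow in direct current networks is exact under uniform voltage upper bounds. Their theorem needs separate injection intervals with negative lower ends, separable strictly increasing costs, and no line constraints. We extend it to coupled injections and to line constraints. First, for lower semicontinuous costs and injections bounded above, we show that a curtailment property is necessary and sufficient for a zero relaxation gap on all networks of their class. Lossy storage and converters with suitable costs have this property. Second, for their cost model, we give inequalities on line ratings that are necessary and sufficient for exactness over all conductances and operating data. Third, we construct convex cuts that remove no feasible point and make those inequalities unnecessary at buses of degree two, provided that ratings are not too small relative to the load and the voltage band. On a ring with a ±5% band, it suffices that each line can carry 85% of the total load.

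**Index Terms**—Direct current networks, energy storage, exact relaxation, line constraints, optimal power flow.

## I. INTRODUCTION

Direct current (DC) networks are often built around batteries and converters. These devices couple the power injections at different times and buses. Local generation can also drive voltages and line currents to their limits. An optimal power flow (OPF) model for such networks should allow all of these effects.

OPF is nonconvex, but its second-order cone programming (SOCP) relaxation is often exact. For DC networks this was first shown when injections have no lower bounds [3], [4]; see also [5], [6]. Gan and Low [1] allowed lower bounds when the voltage upper bounds are nonbinding or uniform, and Li *et al.* [2] removed the swing bus from the uniform case. These results leave two questions.

1) *Coupling:* Which joint injection constraints and nonseparable costs are allowed when voltage upper bounds bind?
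2) *Congestion:* Which line constraints are allowed, and what can be done about the others?

The theorems of [1] do not cover line current limits. The conditions for such limits in [2, Theorem 6] depend on which constraints bind at the solution. For radial alternating current networks, current limits are handled in [7] by restricting the feasible set, valid inequalities are studied in [8], and the relaxation gap with storage is bounded in [9]. Conditions for relaxing the storage model alone are given in [10]–[12].

*Summary of Contributions:* We prove a general sufficient condition (Theorem 1) that contains both exactness theorems of [1] and the main theorem of [2]. We then obtain three further results.

First, under mild regularity assumptions, we characterize the costs and injection sets that give no relaxation gap on any network with uniform voltage upper bounds and no line constraints (Theorem 2). On such networks, multi-period OPF with curtailable generation, lossy storage, and converters has no gap (Corollary 1).

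Second, we characterize the line ratings under which the uniform-bound theorem of [1] remains true for all conductances and operating data (Theorem 3).

Third, we add convex cuts that restore exactness in cases where SOCP fails (Theorem 4). They require a lower bound on ratings in terms of load, and a rating condition at buses of degree three or more.

Sections II and III state the problem and its relaxation. Section IV gives the general condition. Sections V and VI treat coupling and line constraints, and Section VII gives an example. Proofs are in the Appendix.

## II. OPTIMAL POWER FLOW PROBLEM

### A. Power Flow Model

Let $\mathcal N$ be the set of buses. Write $i\sim j$ if a line joins $i$ and $j$, and let $y_{ij}$ be its conductance. At voltage vector $V$, bus $i$ injects the power

$$g_i(V):=V_i\sum_{j:j\sim i}y_{ij}(V_i-V_j).\tag{1}$$

The network need not be connected. A multi-period problem is modeled by one copy of the network for each time slot.

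Vector inequalities are componentwise, and $\wedge,\vee$ denote the componentwise minimum and maximum.

### B. Optimal Power Flow Problem

Voltages and currents are limited by

$$\underline V_i\le V_i\le\overline V_i,\quad i\in\mathcal N;\qquad y_{ij}|V_i-V_j|\le\overline I_{ij},\quad i\sim j.\tag{2}$$

Here $\overline I_{ij}\in(0,\infty]$, and a line is *rated* if $\overline I_{ij}<\infty$. A swing bus has $\underline V_i=\overline V_i$.

Costs and injection constraints are collected in one function $F:\mathbb R^{\mathcal N}\to\mathbb R\cup\{\infty\}$, which is infinite at forbidden injections. The problem is

$$\textbf{OPF}:\quad\min\ F(p)\quad\text{over }p,V\quad\text{s.t. }p=g(V)\text{ and (2)}.$$

A point is called feasible only if its cost is finite. The relaxation may use a relaxed device model $\hat F$, and $\hat F=F$ unless stated otherwise. We assume the following.

- A1) $y_{ij}>0$ and $0<\underline V_i\le\overline V_i<\infty$.
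- A2) $\hat F:\mathbb R^{\mathcal N}\to\mathbb R\cup\{\infty\}$ is lower semicontinuous and $\hat F\le F$. There is a finite $\bar p$ such that $\hat F(p)=\infty$ unless $p\le\bar p$.

## III. SOCP RELAXATION

As in [1], let $v_i$ and $W_{ij}$ stand for $V_i^2$ and $V_iV_j$:

$$\textbf{SOCP}:\quad\min\ \hat F(p)\quad\text{over }p,v,W$$

subject to

$$p_i=\sum_{j:j\sim i}y_{ij}(v_i-W_{ij}),\qquad \underline V_i^2\le v_i\le\overline V_i^2,\qquad i\in\mathcal N;\tag{3a}$$

$$0\le W_{ij}=W_{ji}\le\sqrt{v_iv_j},\qquad y_{ij}^2(v_i+v_j-2W_{ij})\le\overline I_{ij}^2,\qquad i\sim j.\tag{3b}$$

This problem is convex if $\hat F$ is.

*Definition 1:* SOCP is *tight* if its optimal value, possibly $\infty$, equals that of OPF. It is *exact* if every optimal solution has $W_{ij}=\sqrt{v_iv_j}$ on all lines and $F(p)=\hat F(p)$.

Exactness implies tightness.

*Related Work:* Call a network *standard* if it is connected, has buses $0,\dots,n$ with swing bus $0$, and buses $1,\dots,n$ share an upper bound $\overline V\ge V_0$. A *standard instance* is a standard network with cost $\sum_i f_i(p_i)$, where

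- each $f_i$ is continuous and strictly increasing;
- $p_0$ is free, and $p_i\in[\underline p_i,\bar p_i]$ with $\underline p_i\le0$ for $i\ne0$.

A free $p_0$ is compatible with A2, since (3) implies $p_0\le V_0^2\sum_jy_{0j}$.

*Proposition 1 ([1, Theorems 1 and 2]):* Consider a connected network with a swing bus, a free $p_0$, separable costs, and no rated lines. SOCP is exact if either

a) $\overline V_i=\infty$ for $i\neq0$ and $f_0$ is strictly increasing; or

b) the network is standard, all $f_i$ are strictly increasing, and $p_i\in[\underline p_i,\bar p_i]$ with $\underline p_i<0$ for $i\ne0$.

*Proposition 2 ([2, Theorem 2]):* Part b) also holds without a swing bus and with $\underline p_i\le0$, if the total loss is positive.

## IV. SUFFICIENT CONDITION FOR EXACT RELAXATION

The relaxation can discard power on a line. Our condition compares how far the devices can reduce their output with how much each bus can inject when its voltage cannot rise.

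*Definition 2:* The cost is *curtailable to* $b\in\mathbb R^{\mathcal N}$ if, for every $p$ with $\hat F(p)<\infty$ and every cap $q\ge b$, there is $p'$ with

$$p\wedge q\le p'\le q,\qquad F(p')\le\hat F(p).\tag{4}$$

It is *strictly curtailable* if the last inequality can be made strict whenever $p\not\le q$.

Injections below their caps are allowed to rise in (4). For example, a battery that discharges less now may charge less later.

Let $\mathcal V$ be the set of $V$ that satisfy (2) and $g(V)\le\bar p$.

*Definition 3:* Bus $i$ is *pinned* at $V\in\mathcal V$ if either

- $V_i=\overline V_i$; or
- some line has $y_{ij}(V_i-V_j)=\overline I_{ij}$ and, after bus $i$ is deleted, the component of $j$ contains a bus $k$ with $V_k=\overline V_k$.

The *acceptance level* of bus $i$ is

$$a_i:=\inf\{g_i(V):V\in\mathcal V,\ i\text{ is pinned at }V\},\qquad\inf\emptyset:=\infty.$$

**Theorem 1:** Assume A1 and A2, and let the cost be curtailable to some $b\le a$.

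1) SOCP is tight. If $(p,v,W)$ maximizes $\sum_iv_i$ among its optimal solutions, then $V=\sqrt v$ and $g(V)$ solve OPF.
2) If the cost is strictly curtailable to $b$, then SOCP is exact.

The theorem is proved in Appendix A. For convex $\hat F$, it solves OPF by at most two convex programs. The step of raising voltages comes from [1]. Selecting a maximal voltage vector is familiar from work on high-voltage power flow solutions [13], [14].

Theorem 1 implies Propositions 1 and 2. Let $p^*$ be an optimal SOCP injection.

For Propositions 1b) and 2, $p^*$ stays optimal when the cost is replaced by $\sum_ip_i$ on $\{\underline p\le p\le p^*\}$, with $\underline p_0=-\infty$ at a swing bus. A pinned nonswing bus has the highest voltage, so $a_i\ge0$. The choice $p'=p\wedge q$ gives strict curtailability.

For Proposition 1a), use the cost $p_0$ on $\{p_0\le p_0^*,\ p_i=p_i^*\text{ for }i\ne0\}$. The loss $\sum_ig_i(V)=\sum_{\text{lines}}y_{ij}(V_i-V_j)^2$ is then bounded. Hence large finite voltage bounds are never reached, $a_i=\infty$ for $i\ne0$, and we may take $b_i=p_i^*$.

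## V. COUPLED INJECTIONS

### A. Necessity of Curtailability

**Theorem 2:** Let $H:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be lower semicontinuous with domain bounded above. Consider the costs $F(p)=cp_0+H(p_1,\dots,p_n)$. The following are equivalent.

1) $H$ is curtailable to $0$.
2) SOCP is tight for every $c>0$ and every standard network without rated lines.
3) Statement 2) holds for stars centered at the swing bus.

The theorem is proved in Appendix B. It assumes neither convexity, separability, nor monotonicity of $H$.

Some natural couplings fail the test. For a ramp-type constraint $p_2\le p_1+R$ with $R>0$, take $p=(R,2R)$ and $q=(0,2R)$. Then (4) forces the forbidden point $p'=q$.

### B. Storage and Converters

Suppose device $m$ injects $x^m\in\mathbb R^{\mathcal N}$ at cost $F_m$, with relaxed cost $\hat F_m$. The total cost is

$$F(p)=\inf\Big\{\sum_mF_m(x^m):\sum_mx^m=p\Big\},$$

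and $\hat F$ is defined in the same way.

*Proposition 3:* If each of finitely many devices satisfies A2 and is (strictly) curtailable to $b^m$, then the total cost satisfies A2 and is (strictly) curtailable to $\sum_mb^m$.

Curtailability can therefore be checked one device at a time. Let $\chi:\mathbb R\to\mathbb R$ be an increasing convex bijection with $\chi(0)=0$. For efficiency $\eta\in(0,1]$, the usual choice is $\chi(s)=\max\{s/\eta,\eta s\}$. Let $S$ be a compact interval containing $0$. Consider the following devices, each satisfying A2.

- *Loads:* any cost whose domain lies in $\{x\le0\}$. This includes deferrable and on/off loads.
- *Generators:* the domain lies in $\{x\ge0\}$, and $F(x')\le F(x)$ whenever $0\le x'\le x$. Joint fuel and emission limits are allowed.
- *Storage:* the output in slot $t$ is $s_t\in S$, the initial energy is $E_0\le\overline E$, and
$$E_t=E_{t-1}-\chi(s_t),\qquad\underline E_t\le E_t\le\overline E.\tag{5}$$
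The cost is $\sum_tc_t(s_t)$, with $c_t$ continuous, nonincreasing for $s\le0$, and nondecreasing for $s\ge0$. The relaxed model replaces the equality in (5) by $\le$.
- *Converters:* the injections at two buses satisfy $x_j\in S$ and $x_i=-\chi(x_j)$, at zero cost. The relaxed model has $x_i\le-\chi(x_j)$.

The last two devices have nonconvex feasible sets in general, while their relaxed sets are convex.

*Proposition 4:* Each of these devices is curtailable to $0$. Curtailability is strict for loads, for generators with strictly increasing cost, and for storage with each $c_t$ strictly increasing on $s\ge0$.

Propositions 3 and 4 are proved in Appendix C.

*Corollary 1:* Consider finitely many copies of a standard network without rated lines, coupled by the devices above. Let each swing bus have a supply that is bounded only from above and has a continuous nondecreasing cost. Then SOCP is tight, and Theorem 1 recovers an optimum that obeys the unrelaxed power flow, storage, and converter equations.

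Indeed, $a_i\ge0$ at nonswing buses, and each swing supply is curtailable to any level. No condition on optimal prices is needed.

## VI. LINE CONSTRAINTS

### A. Ratings That Preserve Exactness

**Theorem 3:** Fix a connected graph with swing bus $0$, ratings $\overline I$, a bound $\overline V$, and numbers $d_i\ge0$. SOCP is exact for every standard instance with these data and with $\underline p_i\le-d_i$ for $i\ne0$ if and only if

$$\sum_{k:k\sim i,\ k\ne j}\overline I_{ik}\le\overline I_{ij}+d_i/\overline V\tag{6}$$

for every bus $i\ne0$ and every rated line $i\sim j$ such that $j$ is the swing bus or has degree at least two.

The theorem is proved in Appendix D. Condition (6) says that any one line, together with the local load, can take whatever the other lines deliver. The proof shows that $a_i\ge-d_i$, so Theorem 1 also applies to coupled devices curtailable to that level.

The condition holds on rings with equal ratings. It fails at an unloaded junction of three equally rated mesh lines, and it can fail on a path with unequal ratings.

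### B. A Strengthened Relaxation

We now remove the need for (6) at buses of degree two. Consider a standard instance and put $d_i:=-\underline p_i$. Let $\underline V$ be a lower bound on $V_0$ and on all $\underline V_i$, and write $\overline V=(1+\beta)\underline V$.

A *terminal* is the swing bus or a bus whose degree is not two. A *chain* is a path between two terminals, possibly equal, with no terminal inside it. Each line lies on exactly one chain. For the chain containing $i\sim j$, let $D_{ij}$ be the sum of $d_k$ over its inner buses, and let $I^*_{ij}$ be its smallest rating.

For each rated line and each of its two orientations, call the receiving end $x_0$ and the sending end $x_1$. Continue away from $x_0$ along $x_1,\dots,x_m$, where $m\ge1$ is the first index at which a terminal is met. Let $y_k$ be the conductance of $x_{k-1}\sim x_k$. Define functions of $t>0$ by

$$h_0=t,\quad J_1=\overline I_{x_1x_0},\quad h_k=h_{k-1}+\frac{J_k}{y_k},\quad J_{k+1}=J_k+\frac{d_{x_k}}{h_k}.\tag{7}$$

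These are the voltages and currents along the chain when $V_{x_0}=t$, the rated line is saturated, and all upstream inner buses draw their full load. Let **SOCP-c** be SOCP together with all the cuts

$$v_{x_k}\le\big(\min\{h_k(\sqrt{v_{x_0}}),\overline V\}\big)^2,\qquad k=1,\dots,m.\tag{8}$$

**Theorem 4:** Consider a standard instance with $0<\beta\le1/2$. Assume

- C1) $\underline V\,\overline I_{ij}\ge8\beta D_{ij}$ for every line;
- C2) (6) holds with $\overline I_{ij}$ replaced by $I^*_{ij}$, for every $i\ne0$ of degree at least three and every $j\sim i$ with $I^*_{ij}<\infty$.

Then the cuts (8) are convex, every OPF feasible point satisfies them, and SOCP-c is exact.

The theorem is proved in Appendix E. C2 is vacuous for any collection of rings and unbranched feeders attached to the swing bus. For a ±5% band, $8\beta=16/19<0.85$. On such networks the ratings may thus be arbitrary, as long as each line can carry 85% of the load of its chain at the lowest voltage. Generation capacities are unrestricted.

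## VII. CASE STUDY

The following example can be checked by hand. Take the ring $0\sim1\sim2\sim0$ with all conductances $100$, $V_0=\overline V=1$, and lower bounds $0.97$. Only line $1\sim2$ is rated, with $\overline I_{12}=1$. Let $p_1=0$ and $p_2\in[-3.5,0]$, and let the cost be $p_0+p_1+4p_2$.

The OPF feasible points are $(V_1,V_2)=(1-x,1-2x)$ with $0\le x\le0.01$. Their cost is $-900x+2400x^2$, so the optimal value is $-8.76$.

SOCP admits $(\sqrt{v_1},\sqrt{v_2})=(0.988,0.978)$ with $W_{01}=0.986024$ and $W_{ij}=\sqrt{v_iv_j}$ on the other lines. This point costs $-8.9208$, so SOCP is not tight. It discards power on line $0\sim1$ to relieve line $1\sim2$.

C1 holds because $8\beta D_{12}<0.87$, and C2 is vacuous. Hence SOCP-c is exact. One of its cuts is equivalent to $v_2\ge0.98^2$, which excludes the point above.

## VIII. CONCLUSION

For uniform voltage upper bounds, we have characterized the coupled costs that keep SOCP tight without line constraints, and the line ratings that keep it exact for standard instances. Both characterizations concern guarantees over a class of instances; a particular instance may be exact without them.

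Under C1 and C2, convex cuts extend exactness beyond the reach of SOCP. We do not know the best constant in C1, and C2 remains restrictive at lightly loaded junctions.

## APPENDIX

### A. Proof of Theorem 1

*Lemma 1:* Let $V,V'>0$ and $u_i:=V_i'^2-V_i^2$. If $u_j\ge u_i\ge0$, then

$$V_i'(V_i'-V_j')\le V_i(V_i-V_j),$$

strictly if $u_j>u_i$. If $u_j=u_i\ge0$, then $|V_i'-V_j'|\le|V_i-V_j|$.

*Proof:* We have $(V_i^2+u_i)(V_j^2+u_i)\ge(V_iV_j+u_i)^2$. Hence $V_i'V_j'\ge V_iV_j+u_i$, strictly if $u_j>u_i$. This is the first claim. If $u_i=u_j$, then $V_i'-V_j'=(V_i^2-V_j^2)/(V_i'+V_j')$, which gives the second. ∎

Say that $\mathcal U\subseteq\mathcal V$ has the *raising property at* $b$ if the following holds. Whenever $V\in\mathcal U$, $g(V)\le p\le\bar p$, and $g_i(V)<\min\{p_i,b_i\}$ for some $i$, there is $V'\in\mathcal U$ with $V'\ge V$, $V'\ne V$, and $g(V')\le p$.

*Lemma 2:* $\mathcal V$ has the raising property at every $b\le a$.

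*Proof:* Since $g_i(V)<a_i$, bus $i$ is not pinned. Delete $i$, and let $T$ consist of $i$ and all resulting components that have no bus at its upper bound. Add a small $\epsilon>0$ to $V_k^2$ for each $k\in T$. The voltage bounds still hold.

Every line leaving $T$ starts at $i$. By Lemma 1, $g_k$ therefore does not increase for $k\ne i$. By continuity, $g_i$ stays below $p_i$.

By Lemma 1 again, lines with both ends in $T$, or neither, stay within their ratings. For $i\sim j$ with $j\notin T$, we have $y_{ij}(V_i-V_j)<\overline I_{ij}$ because $i$ is not pinned. This current increases only slightly, so (2) is preserved. ∎

For compact $\mathcal U\subseteq\mathcal V$, consider

$$\mathbf R(\mathcal U):\quad\min\ \hat F(p)\quad\text{s.t. }V\in\mathcal U,\ g(V)\le p.$$

If this problem is feasible, its optimal set is nonempty and compact by A2.

*Lemma 3:* Let $\mathcal U$ have the raising property at $b$, and let the cost be curtailable to $b$.

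1) If $(p,V)$ maximizes $\sum_iV_i^2$ among the optimal solutions of $\mathbf R(\mathcal U)$, then $F(g(V))=\hat F(p)$.
2) If curtailability is strict, every optimal $(p,V)$ has $p=g(V)$ and $F(p)=\hat F(p)$.

*Proof:* 1) Apply (4) with $q=g(V)\vee b$. Then $g(V)\le p'\le q$ and $\hat F(p')\le F(p')\le\hat F(p)$. So $(p',V)$ is optimal, and these three values are equal.

If $p_i'>g_i(V)$ for some $i$, then $b_i=q_i>g_i(V)$. The raising property then contradicts the maximality of $V$. Hence $p'=g(V)$.

2) Let $(p,V)$ be optimal, and suppose $g_l(V)<p_l$. Let $V^*$ maximize $\sum_iV_i'^2$ over all $V'\in\mathcal U$ with $V'\ge V$ and $g(V')\le p$.

We claim that $g(V^*)\ne p$. Otherwise, put $u_k=V_k^{*2}-V_k^2$, and let $k$ minimize $u$ on the component of $l$. Lemma 1 gives

$$p_k=g_k(V^*)\le g_k(V)\le p_k.$$

Equality forces $u_j=u_k$ for all $j\sim k$. Thus $u$ is constant on the component. Taking $k=l$ gives $g_l(V)=p_l$, a contradiction.

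So $g_i(V^*)<p_i$ for some $i$. Maximality and the raising property give $g_i(V^*)\ge b_i$. The cap $q=g(V^*)\vee b$ therefore has $q_i<p_i$. Strict curtailability yields $p'\ge g(V^*)$ with $\hat F(p')<\hat F(p)$, contradicting optimality. Hence every optimal solution has $p=g(V)$.

Finally, the cap $q=p\vee b$ yields $p'\ge p$ with $F(p')\le\hat F(p)$. The point $(p',V)$ is optimal, so $p'=g(V)=p$. Thus $F(p)=\hat F(p)$. ∎

We now prove the theorem. Each OPF feasible point gives an SOCP feasible point of no larger cost. Each SOCP feasible point gives, with $V=\sqrt v$, a feasible point of $\mathbf R(\mathcal V)$, because $(V_i-V_j)^2\le v_i+v_j-2W_{ij}$ and

$$p_i-g_i(V)=\sum_{j:j\sim i}y_{ij}(V_iV_j-W_{ij})\ge0.\tag{9}$$

By Lemmas 2 and 3, the three problems have the same optimal value.

The maximizer in Lemma 3 gives an optimal SOCP solution with the same voltages. So the maximum of $\sum_iv_i$ is the same over the optimal sets of SOCP and $\mathbf R(\mathcal V)$, and part 1) follows.

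In the strict case, every optimal SOCP solution has $p=g(V)$ and $F(p)=\hat F(p)$. By (9), $W_{ij}=V_iV_j$ on every line. ∎

### B. Proof of Theorem 2

In a standard network without rated lines, $a_i\ge0$ for $i\ne0$. The term $cp_0$ is curtailable to any level. So 1) implies 2) by Theorem 1, and 2) clearly implies 3).

Suppose 1) fails. Then there are $p$ with $H(p)<\infty$ and $q\ge0$ such that $H>H(p)$ on the box $B=[p\wedge q,q]$. By lower semicontinuity, $H>H(p)+\gamma$ on a neighborhood of $B$ for some $\gamma>0$. After increasing $q$ slightly, we may assume that $q>0$ and $H>H(p)+\gamma$ on $B$.

Take a star with $V_0=1$, $\overline V=1+\tau$, and

$$y_{0i}=\frac{q_i}{\tau(1+\tau)}.$$

Choose $\tau>0$ so small that $|p_i|\le y_{0i}/4$ for all $i$. On $[1/2,\overline V]$, the injection $y_{0i}V_i(V_i-1)$ increases from $-y_{0i}/4$ to $q_i$. Let $\underline V_i$ be the point where it equals $\min\{p_i,q_i\}$. Every OPF feasible point then has its nonswing injections in $B$.

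On the other hand, put $v_i=\underline V_i^2$ and $W_{0i}=v_i-p_i/y_{0i}$. Then $0\le W_{0i}\le\underline V_i$, so this point satisfies (3) with nonswing injections $p$.

Every point satisfying (3) has $|p_0|\le M:=\overline V\sum_iy_{0i}$. With $c=\gamma/(4M)$, the SOCP value is at most $H(p)+\gamma/4$, and the OPF value is at least $H(p)+3\gamma/4$. Thus 3) fails. ∎

### C. Proofs of Propositions 3 and 4

*Proposition 3:* Each device domain is bounded above. Hence finite-cost tuples $(x^m)$ whose sum is bounded below form a bounded set. It follows that the infimum defining $\hat F$ is attained when finite, and that A2 holds.

Fix $p$ with $\gamma:=\hat F(p)<\infty$, and fix $q\ge\sum_mb^m$. The tuples with

$$\sum_mx^m\ge p\wedge q,\qquad\sum_m\hat F_m(x^m)\le\gamma$$

form a nonempty compact set. Choose one that minimizes $\sum_m\|x^m-b^m\|_1$.

Suppose $\sum_mx_i^m>q_i$. Then $x_i^m>b_i^m$ for some $m$. Curtail that device with the cap $x^m\vee b^m$, lowered by a small $\epsilon$ in entry $i$. Entry $i$ falls by $\epsilon$. No other entry falls or moves away from $b^m$, and the cost does not rise. This contradicts minimality, so $\sum_mx^m\le q$.

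Next curtail any one device with the cap $x^m\vee b^m$. No entry falls or moves away from $b^m$, so minimality forces the result to be $x^m$. Hence $F_m(x^m)\le\hat F_m(x^m)$ for every $m$, and $p'=\sum_mx^m$ satisfies (4).

In the strict case with $p\not\le q$, first apply the $\epsilon$-step to an optimal decomposition of $p$. Then repeat the argument with the resulting smaller cost as $\gamma$. ∎

*Proposition 4:* Let $q\ge0$. For loads and generators, take $x'=x\wedge q$.

For storage, let $(s,E)$ satisfy the relaxed model. Put $E_0'=E_0$ and

$$s_t'=\max\{s_t\wedge q_t,\ \chi^{-1}(E_{t-1}'-\overline E)\},\qquad E_t'=E_{t-1}'-\chi(s_t').$$

If $E_{t-1}\le E_{t-1}'\le\overline E$, then

$$E_t'=\min\{E_{t-1}'-\chi(s_t\wedge q_t),\overline E\}\in[E_t,\overline E].$$

So (5) holds by induction. The second term in the maximum is nonpositive. Hence $s_t\wedge q_t\le s_t'\le q_t$, and $s_t'$ lies between $0$ and $s_t$. Thus $s_t'\in S$ and $c_t(s_t')\le c_t(s_t)$. If $s_t>q_t$, then $s_t'=q_t$, which gives the strict case.

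For a converter with $x_j\ge0$, take $x_j'=x_j\wedge q_j$ and $x_i'=-\chi(x_j')\in[x_i,0]$. If $x_j<0$, take $x_i'=\min\{-\chi(x_j),q_i\}$ and $x_j'=\chi^{-1}(-x_i')\in[x_j,0]$. Both choices satisfy (4). ∎

### D. Proof of Theorem 3

*Sufficiency:* Let $i\ne0$ be pinned at $V$. If $V_i=\overline V$, then $g_i(V)\ge0$.

Otherwise $i$ is pinned through a saturated line $i\sim j$. Since $V_j<\overline V$, bus $j$ is not a nonswing leaf. So (6) applies, and

$$g_i(V)\ge V_i\Big(\overline I_{ij}-\sum_{k\sim i,\,k\ne j}\overline I_{ik}\Big)\ge-d_i.$$

Thus $a_i\ge-d_i$. The choice $p'=p\wedge q$ shows that the cost is strictly curtailable to $b$, with $b_i=-d_i$ for $i\neq0$ and $b_0$ arbitrary. Theorem 1 gives exactness.

*Necessity:* Rescale so that $\overline V=1$. Suppose (6) fails for $(i,j)$, and put $I=\overline I_{ij}$. We construct an instance in which SOCP is feasible and OPF is not.

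For each $m\sim j$ with $m\ne i$, fix $c_m'\in(0,\overline I_{jm})$, and put $C=\sum_mc_m'$. If $j\ne0$, then $C>0$. For small $\tau>0$, the failure of (6) lets us choose $c_k\in(0,\overline I_{ik})$, for $k\sim i$ and $k\ne j$, with

$$\sum_kc_k=I+\frac{d_i}{1-\tau}.$$

Let $V_i^*=1-\tau$, $V_j^*=1-2\tau$, and $V_l^*=1$ at all other buses. Use $V^*$ as the vector of lower bounds and $V_0^*$ as the swing voltage. Set

$$y_{ij}=\frac I\tau,\qquad y_{ik}=\frac{(1+\epsilon)c_k}{\tau},\qquad y_{jm}=\frac{c_m'}{2\tau},$$

and set the remaining conductances to $1$. Then $g_i(V^*)=-d_i-\sigma$, where $\sigma=\epsilon(1-\tau)\sum_kc_k$.

Start from the point $(v,W)$ defined by $V^*$, and lower $W_{ik}$ by $\sigma/y_{ik}$ on one line with $k\ne j$. For fixed $\tau$ and small $\epsilon>0$, this point satisfies (3), because every $c_k<\overline I_{ik}$. Its injections $p^*$ have $p_i^*=-d_i$ and $p_j^*=g_j(V^*)$. Give each bus $l\ne0$ the interval $[\min\{p_l^*,-d_l\},\,p_l^*]$. Then SOCP is feasible.

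Suppose $V$ is feasible for OPF. It can differ from $V^*$ only by increments $u_i,u_j\ge0$ at buses $i$ and $j$. If $u_i=0$, then $g_i(V)\le g_i(V^*)<-d_i$, which is forbidden. So $u_i>0$, and the rating of $i\sim j$ gives $u_j\ge u_i>0$.

This is impossible if $j=0$. If $j\ne0$, then

$$-g_j(V)\le(1-2\tau+u_j)\Big(I+C-\frac{Cu_j}{2\tau}\Big).$$

The right side is concave in $u_j$ and equals $-p_j^*$ at $u_j=0$. Its slope there is $I+C-(1-2\tau)C/(2\tau)$, which is negative for small $\tau$. Hence $g_j(V)>p_j^*$, which is also forbidden. ∎

### E. Proof of Theorem 4

Fix one sequence $x_0,\dots,x_m$. Write $d_k$ for $d_{x_k}$, $I$ for $J_1$, and $D$ for $D_{x_1x_0}$. For sequences $r,s$, define

$$\Delta s_k:=y_{k+1}(s_{k+1}-s_k)-y_k(s_k-s_{k-1}),\qquad[r,s]_k:=y_k(r_{k-1}s_k-r_ks_{k-1}).$$

We use the discrete Wronskian identity of Sturm comparison theory,

$$[r,s]_{k+1}-[r,s]_k=r_k\Delta s_k-s_k\Delta r_k.\tag{10}$$

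By (7), $h_k$ increases with $k$, and $\Delta h_k=d_k/h_k$ for $1\le k<m$.

*Lemma 4:* Every OPF feasible point satisfies (8).

*Proof:* Put $U_k=V_{x_k}$, $t=U_0$, and $e_k=h_k(t)-U_k$. Then $e_0=0$, and the rating gives $e_1\ge0$. The injection lower bounds give $\Delta U_k\le d_k/U_k$, so

$$\Delta e_k\ge-\frac{d_ke_k}{h_kU_k}.$$

Suppose $l$ is the first index with $e_l<0$. Then $h_l<\overline V$. For $k\le l$, the numbers $\sigma_k=\overline V-h_k$ satisfy $0<\sigma_k\le\beta\underline V\le U_k$. We have $[\sigma,e]_1\ge0$, and (10) gives

$$[\sigma,e]_{k+1}-[\sigma,e]_k\ge\frac{d_ke_k}{h_k}\Big(1-\frac{\sigma_k}{U_k}\Big)\ge0,\qquad1\le k<l.$$

Thus $\sigma_{l-1}e_l\ge\sigma_le_{l-1}\ge0$, a contradiction. ∎

*Lemma 5:* Under C1, the right side of (8) is nondecreasing and concave in $v_{x_0}\in[\underline V^2,\overline V^2]$.

*Proof:* Fix $t\in[\underline V,\overline V]$ and $l$ with $h_l(t)\le\overline V$. With primes denoting derivatives in $t$, put

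$$\phi_k=th_k',\qquad\psi_k=t^2h_k'',\qquad w_k=\frac{\phi_k}{h_k},\qquad\xi_k=\phi_k-h_kw_k^2-\psi_k.$$

For $v=t^2$, direct differentiation gives

$$\frac{d^2(h_l^2)}{dv^2}=-\frac{h_l\xi_l}{2t^4}.$$

It suffices to prove $\phi_l>0$ and $\xi_l\ge0$. Indeed, $h_l'>0$ wherever $h_l\le\overline V$ implies that this set is empty or an interval starting at $\underline V$. The right side of (8) is then increasing and concave there, and constant afterwards.

*Step 1: bounds on $w$.* Differentiating $\Delta h_k=d_k/h_k$ gives

$$\Delta\phi_k=-\frac{d_k\phi_k}{h_k^2},\qquad\Delta\psi_k=-\frac{d_k\psi_k}{h_k^2}+\frac{2d_kw_k^2}{h_k},\tag{11}$$

with $\phi_0=\phi_1=t$ and $\psi_0=\psi_1=0$. Put $\delta_k=w_{k-1}-w_k$ and

$$M_k:=[\phi,h]_k=y_kh_{k-1}h_k\delta_k.$$

Then $M_1=tI$, and (10) gives $M_{k+1}=M_k+2d_kw_k$.

Starting from $w_0=1$, we show by induction that

$$(1+4\beta)^{-1/2}\le w_k<w_{k-1},\qquad1\le k\le l.\tag{12}$$

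Assume $w_s\in(0,1]$ for $s<k$. Then $M_k>0$, so $w_k<w_{k-1}$.

For $1\le s\le k$, C1 gives $J_s-I\le D/t\le I/(8\beta)$. Together with (11), this yields

$$y_s(\phi_{s-1}-\phi_s)=\sum_{r=1}^{s-1}\frac{d_rw_r}{h_r}\le J_s-I\le\frac{J_s}{1+8\beta}.$$

Divide by $y_s$ and sum over $s$ to get $t-\phi_k\le(h_k-t)/(1+8\beta)$. Since $h_k\le(1+\beta)t$,

$$w_k\ge\frac{1+7\beta}{(1+\beta)(1+8\beta)}\ge(1+4\beta)^{-1/2}.$$

The last inequality holds for $\beta\le1/2$ because

$$(1+4\beta)(1+7\beta)^2-(1+\beta)^2(1+8\beta)^2=8\beta^2+52\beta^3-64\beta^4\ge0.$$

This proves (12). In particular, $\phi_k>0$ and $0<M_k\le M_1+2D$ for $1\le k\le l$.

*Step 2: the sign of $\xi$.* Expanding the squares gives

$$\Delta(hw^2)_k=2w_k\Delta\phi_k-w_k^2\Delta h_k+\Gamma_k,$$

where $\Gamma_k:=y_kh_{k-1}\delta_k^2+y_{k+1}h_{k+1}\delta_{k+1}^2$. Combining this with (11) yields

$$\Delta\xi_k=-\frac{d_k\xi_k}{h_k^2}-\Gamma_k.$$

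Let $K_k=[\phi,\xi]_k$. Since $\xi_0=0$ and $\xi_1=t-t^2/h_1$, we have $K_1=M_1w_1=M_1-w_0M_1\delta_1$. By (10),

$$K_{k+1}-K_k=-\phi_k\Gamma_k=-w_k(M_k\delta_k+M_{k+1}\delta_{k+1}).$$

Hence, for $1\le r\le l$,

$$
\begin{aligned}
K_r&\ge M_1-\sum_{k=1}^rM_k(w_{k-1}^2-w_k^2)\\
&\ge M_1-(M_1+2D)(1-w_r^2)\\
&\ge\frac{tI-8\beta D}{1+4\beta}\ \ge\ 0,
\end{aligned}
$$

by (12) and C1. Therefore $\xi_k/\phi_k$ is nondecreasing for $0\le k\le l$. It starts at $0$, so $\xi_l\ge0$. ∎

Let $\mathcal U$ be the compact set of $V\in\mathcal V$ that satisfy all cuts. From here on, $d_i$ again refers to bus $i$. Put $b_i=-d_i$ for $i\ne0$, and let $b_0$ be a lower bound on $g_0$ over $\mathcal V$.

*Lemma 6:* Under C1 and C2, $\mathcal U$ has the raising property at $b$.

*Proof:* Let $V\in\mathcal U$, $g(V)\le p\le\bar p$, and $g_i(V)<\min\{p_i,b_i\}$. Then $i\ne0$. Also $V_i<\overline V$, since $g_i(V)<0$.

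Suppose a cut with $x_k=i$ and $k\ge1$ holds with equality. Then $V_i=h_k(t)$, where $t=V_{x_0}$. Since $V_{x_{k-1}}\le h_{k-1}(t)$, the current from $i$ to $x_{k-1}$ is at least $J_k$. There are two cases.

- If $k<m$, the next cut limits the current from $x_{k+1}$ into $i$ to $J_{k+1}$. So $g_i(V)\ge h_k(J_k-J_{k+1})=-d_i$.
- If $k=m$, then $i$ is a leaf or has degree at least three. A leaf has $g_i(V)>0$. Otherwise $J_m\ge I^*_{ix_{m-1}}$, and C2 gives $g_i(V)\ge-d_i$.

Both cases contradict $g_i(V)<b_i$. So all cuts that bound $v_i$ from above are slack.

Raise $V_i$ alone by a small amount. The slack cuts still hold, and so do the cuts with $x_0=i$, by Lemma 5. The cuts with $k=1$ imply the line constraints. Finally, $g_i$ stays below $p_i$, and no other $g_j$ increases. ∎

By Lemma 4 and (9), SOCP-c relaxes OPF and $\mathbf R(\mathcal U)$ relaxes SOCP-c. The cost is strictly curtailable to $b$. By Lemmas 3 and 6, the three optimal values agree, and every optimal solution of SOCP-c has $p=g(\sqrt v)$. Exactness follows from (9), and convexity of the cuts from Lemma 5. ∎
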